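# The Random-Walk Tracking Limit for Independent Regressors, and Near-Optimality of Affine Projections on Gaussian Delay Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**—How well can any adaptive filter track a random walk? The classical closed-form answer applies only to slow drift. This paper gives the answer at every drift rate for independent regressors that satisfy a fourth-moment condition and have large effective dimension. Let $R_u$ and $Q$ be the regressor and drift covariances, $\sigma^2$ the noise variance, and $\nu=\mathrm{Tr}\,(R_uQ)^{1/2}$. The minimum mean-square error is asymptotically $t^2e^{\nu/(2t)}$, where $t^2=\sigma^2+\nu t/2$, and we give a finite-dimensional error bound. In this regime a weighted NLMS filter is within a factor $4/e$ of the limit, so no form of data reuse can gain more than 1.68 dB over it. Correlated data behave differently. Consider a long tapped delay line with isotropic drift and complex Gaussian input of continuous positive spectrum. There NLMS can lose an arbitrarily large factor, while a regularized affine projection filter, of an order independent of the filter length, has mean-square error within a factor 4.57 of the minimum.

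**Index Terms**—Affine projection algorithm, energy conservation, Kalman filter, random Riccati recursion, tracking analysis.

## I. INTRODUCTION

THE affine projection algorithm (APA) of Ozeki and Umeda [2] refines the normalized least-mean-squares (NLMS) filter by fitting the $K$ most recent observations at every step. Shin and Sayed [1] analyzed a family of such filters through an energy-conservation relation. For a system that follows a random walk, they obtained approximate expressions for the tracking error and inferred that there are optimal values of the step size and of $K$. Their derivation neglects the dependence of the weights on past noise, an effect examined further in [4]. Their comparison also leaves two questions open. What is the smallest tracking error that any filter can attain? How close to it does data reuse bring us?

For slow drift the first question has a classical answer. The smallest excess error is approximately $\sigma\,\mathrm{Tr}\,(R_uQ)^{1/2}$, and a gradient filter with a suitable matrix gain attains it [5]–[7]. Comparisons such as [8] belong to the same regime. For faster drift the optimum is still the Kalman filter, but its Riccati recursion has random coefficients. A stationary solution exists under general conditions [12], which does not provide its value. The closest work known to us is that of Vakili and Hassibi [9], who derived implicit equations for the limiting eigenvalue distribution of such recursions with white Gaussian measurement matrices.

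This paper establishes three results.

1. For independent regressors satisfying a fourth-moment condition, the minimum error is found in closed form for arbitrary $R_u,Q>0$, up to a relative error that vanishes as an effective dimension grows (Theorem 1).
2. In the same regime, a weighted NLMS filter is within a factor $4/e$ of the minimum (Theorem 2). For white complex Gaussian regressors and isotropic drift, we also find the exact error of unit-step APA and its asymptotically best order (Theorem 3).
3. On long delay lines with complex Gaussian input and isotropic drift, a regularized affine projection filter of sufficiently large fixed order is within a factor 4.57 of the minimum mean-square error. The constant is the same for every continuous positive spectrum, drift level, and positive noise level. NLMS admits no such constant (Theorems 4 and 5).

The main tool is a counterpart of energy conservation in which a determinant replaces the squared norm. For white data, the resulting steady-state equation is a rank-one relative of those in [9]. A saddle-point argument extracts the error from it without finding any eigenvalue distribution. The saddle-point expression has the form familiar from large random linear channels [10]. Our upper bounds use energy arguments of the kind developed in [1] and [11].

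The following notation is used.

| Symbol | Meaning |
|---|---|
| $(\cdot)^*$ | Conjugate transpose |
| $\Vert\mathbf z\Vert_\Sigma^2$ | $\mathbf z^*\Sigma\mathbf z$ |
| $A\ge B$ | $A-B$ is positive semidefinite |
| $\langle h\rangle$ | $\frac1{2\pi}\int_0^{2\pi}h(\omega)\,d\omega$ |
| $\gamma$ | Euler's constant |

Regressors are rows, and all other vectors are columns.

Section II describes the model. Section III derives the tracking limit, and Section IV compares the APA family with it. Section V treats correlated regressors. Three lemmas are proved in the appendices.

## II. DATA MODELS AND APA FAMILY

The observations and the unknown $M\times1$ system obey

$$d(i)=\mathbf u_i\mathbf w_i^\circ+v(i),\qquad \mathbf w_i^\circ=\mathbf w_{i-1}^\circ+\mathbf q_i. \tag{1}$$

The walk starts from $\mathbf w_i^\circ=0$ for $i\le0$, and all filters start from $\mathbf w_0=0$. We assume the following throughout.

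A.1) *The sequences $v(i)$ and $\mathbf q_i$ are i.i.d., zero-mean, and Gaussian, with variance $\sigma^2$ and covariance $Q>0$. They are independent of each other and of the regressors. The regressors are stationary, with $R_u=E[\mathbf u_i^*\mathbf u_i]>0$.*

The data are either all real or all complex, and complex Gaussian variables are circular. Write

$$\tilde{\mathbf w}_i=\mathbf w_i^\circ-\mathbf w_i,\qquad \mathbf z_i=\mathbf w_i^\circ-\mathbf w_{i-1},\qquad e(i)=\mathbf u_i\mathbf z_i+v(i).$$

The mean-square error and the excess mean-square error are

$$\mathrm{MSE}=\limsup_{N\to\infty}\frac1N\sum_{i=1}^NE|e(i)|^2,\qquad \mathrm{EMSE}=\mathrm{MSE}-\sigma^2.$$

Let $U_i$ have rows $\mathbf u_i,\dots,\mathbf u_{i-K+1}$, and let $\mathbf d_i$ hold the corresponding observations. The affine projection update is

$$\mathbf w_i=\mathbf w_{i-1}+\mu U_i^*(\epsilon I+U_iU_i^*)^{-1}(\mathbf d_i-U_i\mathbf w_{i-1}), \tag{2}$$

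and $K=1$ gives NLMS. When $\mu=1$ and $\epsilon=0$, only the top entry of the error vector is nonzero after the first step. Keeping only that entry when $\epsilon>0$ gives the unit-step form of the fast affine projection filter of Gay and Tavathia [3]:

$$\mathbf w_i=\mathbf w_{i-1}+U_i^*(\epsilon I+U_iU_i^*)^{-1}[\,e(i)\ \ 0\ \cdots\ 0\,]^T. \tag{3}$$

Under A.1), the Kalman filter is optimal among all predictors of $d(i)$, linear or not, that use the regressors and the past observations. Given the regressors, its error variance at time $i$ is $X_i$, where $P_1=Q$ and

$$X_i=\sigma^2+\mathbf u_iP_i\mathbf u_i^*,\qquad P_i^+=P_i-\frac{P_i\mathbf u_i^*\mathbf u_iP_i}{X_i},\qquad P_{i+1}=P_i^++Q. \tag{4}$$

We denote its errors by $\mathrm{MSE}_{\min}$ and $\mathrm{EMSE}_{\min}$.

## III. TRACKING LIMIT FOR INDEPENDENT REGRESSORS

In this section and the next we add one assumption.

A.2) *The $\mathbf u_i$ are i.i.d., and $\mathrm{Var}(\mathbf u_iA\mathbf u_i^*)\le\beta\,\mathrm{Tr}[(AR_u)^2]$ for every Hermitian $A$. Either $\sigma>0$ or the regressors are zero-mean Gaussian.*

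The variance condition holds with $\beta=2$ for zero-mean Gaussian regressors. It also holds for linear images of vectors with independent standardized entries, with $\beta$ determined by their largest fourth moment. Below, $C$ denotes a constant that depends only on $\beta$ and may change from line to line.

Let $\Lambda$ be the diagonal matrix of the square roots of the eigenvalues of $R_uQ$. Define the drift level $\nu$ and the effective dimension $r$ by

$$\nu=\mathrm{Tr}\,\Lambda,\qquad \lambda=\lambda_{\max}(\Lambda),\qquad r=\nu/\lambda.$$

For $R_u=I$ and $Q=qI$, we have $\nu^2=qM^2$ and $r=M$.

There is an invertible $T$ with $TQT^*=T^{-*}R_uT^{-1}=\Lambda$. Replacing $\mathbf w$ by $T\mathbf w$ and $\mathbf u$ by $\mathbf uT^{-1}$ preserves the observations and A.2). In the proofs of Theorems 1 and 2 we therefore take $R_u=Q=\Lambda$.

Finally, let $t_*$ be the positive root of $t^2=\sigma^2+\nu t/2$, and put

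$$y=\frac{\nu}{2t_*}\in(0,1],\qquad \mathcal E=t_*^2e^y,\qquad \zeta_*=\mathcal E-\sigma^2=t_*^2(e^y-1+y). \tag{5}$$

These definitions imply

$$t_*\ge\max(\sigma,\nu/2),\qquad \zeta_*\ge\nu t_*,\qquad y\,\mathcal E\le(e/2)\,\zeta_*. \tag{6}$$

### A. Volume Conservation Relation

For $t>0$, define

$$A_t(P)=tP(P+tI)^{-1}=tI-t^2(P+tI)^{-1}.$$

This matrix function is increasing and concave in $P$. It satisfies $0\le A_t(P)\le tI$ and

$$0\le P-A_t(P)=P^2(P+tI)^{-1}\le P^2/t. \tag{7}$$

The determinant formula for a rank-one update, applied to (4), gives

$$\boxed{\;X_i\,\det(P_i^++tI)=\big(\sigma^2+\mathbf u_iA_t(P_i)\mathbf u_i^*\big)\det(P_i+tI).\;} \tag{8}$$

This identity is exact for every $t$. It measures the volume that one observation removes from the enlarged error ellipsoid $P_i+tI$.

The drift then restores some volume. By concavity of $\log\det$, and because $P_{i+1}+tI\le(1+\lambda/t)(P_i^++tI)$,

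$$1\le\frac{\log\det(P_{i+1}+tI)-\log\det(P_i^++tI)}{\mathrm{Tr}[\Lambda(P_{i+1}+tI)^{-1}]}\le1+\frac\lambda t. \tag{9}$$

### B. Steady-State Relation

*Lemma 1 [Steady State]:* The matrices $P_i$ converge in distribution to a random matrix $P\ge\Lambda$ whose law is invariant under (4). The number $\tau=E\,\mathrm{Tr}(\Lambda P)$ equals $\mathrm{EMSE}_{\min}$, and

$$\tau\le C\nu t_*,\qquad E\,\mathrm{Tr}(\Lambda P^2)\le Ct_*\tau. \tag{10}$$

Let $\mathbf u$ be a regressor independent of $P$, and set

$$X=\sigma^2+\mathbf uP\mathbf u^*,\quad Y_t=\sigma^2+\mathbf uA_t(P)\mathbf u^*,\quad F_t=\mathrm{Tr}[\Lambda A_t(P)],\quad \bar F_t=EF_t.$$

In steady state the expected logarithmic volumes removed and restored are equal. Since $\mathrm{Tr}[\Lambda(P+tI)^{-1}]=(t\nu-F_t)/t^2$, relations (8) and (9) yield

$$\boxed{\;0\le E\log X-E\log Y_t-\frac{t\nu-\bar F_t}{t^2}\le\frac{\lambda\nu}{t^2}.\;} \tag{11}$$

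The same scalar $\bar F_t$ determines $EY_t=\sigma^2+\bar F_t$. This is the reason for choosing coordinates with $R_u=Q$.

It remains to exchange the expectation and the logarithm. Put $\ell=\log(2r)$ for zero-mean Gaussian regressors and $\ell=\log(2+\nu/\sigma)$ otherwise.

*Lemma 2 [Concentration]:* For every $t>0$,

$$0\le\log(\sigma^2+\bar F_t)-E\log Y_t\le\frac{C\ell\,t\lambda}{\sigma^2+\bar F_t}. \tag{12}$$

Both lemmas are proved in Appendix A.

### C. Minimum Mean-Square Error

*Theorem 1 [Tracking Limit]:* Under A.1) and A.2),

$$\boxed{\;1-\frac{C\ell}{r}\ \le\ \frac{\mathrm{EMSE}_{\min}}{t_*^2\,e^{\nu/(2t_*)}-\sigma^2}\ \le\ 1+C\sqrt{\frac\ell r}.\;} \tag{13}$$

For zero-mean Gaussian regressors, the ratio thus tends to one as $r\to\infty$, uniformly in $M$, $R_u$, $Q$, and $\sigma\ge0$.

*Proof:* The inequality $\log x\le x-1$ gives

$$\log(\sigma^2+\bar F_t)+\frac{t\nu-\bar F_t}{t^2}\le\Psi(t)\triangleq\log t^2+\frac\nu t+\frac{\sigma^2}{t^2}-1, \tag{14}$$

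with equality when $\sigma^2+\bar F_t=t^2$. The function $\Psi$ is minimized at $t_*$, where it equals $\log\mathcal E$.

*Lower bound.* The function $\bar F_t$ is continuous, is at most $t\nu$, and satisfies $\bar F_t/t\to\nu$ as $t\to0$. Hence some $t_0>0$ gives equality in (14). At this point, (11) and (12) give

$$E\log X\ge\Psi(t_0)-\delta\nu/t_0,\qquad \delta=C\ell/r.$$

We may assume $\delta\le1/2$, since the lower bound is otherwise trivial. The function $\Psi(t)-\delta\nu/t$ is $\Psi$ with $\nu$ replaced by $(1-\delta)\nu$. Its minimizer is at least $t_*/2$, so its minimum is at least $\log\mathcal E-4\delta y$. By Jensen's inequality,

$$\sigma^2+\tau=EX\ge\mathcal E(1-4\delta y).$$

Now (6) gives $\tau\ge(1-2e\delta)\zeta_*$.

*Upper bound.* Evaluating (11), (12), and (14) at $t_*$ gives

$$E\log X\le\log\mathcal E+4y^2/r. \tag{15}$$

Let $\eta=\sqrt{\ell/r}$. By (6) and (10), $\tau\le C\zeta_*$. We may therefore assume that $\eta$ is below a small constant and that $\tau\ge\zeta_*$.

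Take $s=t_*/\eta$. By (7) and (10), $\bar F_s\ge(1-C\eta)\tau$, and hence $\sigma^2+\bar F_s\ge t_*^2/2$. Since $X\ge Y_s$, Lemma 2 gives

$$E\log X\ge\log\big(\sigma^2+(1-C\eta)\tau\big)-C\eta y.$$

Combining this with (15) and (6),

$$\sigma^2+(1-C\eta)\tau\le\mathcal E(1+C\eta y)\le\mathcal E+C\eta\,\zeta_*.$$

Thus $\tau\le(1+C\eta)\zeta_*$. $\square$

For slow drift, $\nu\ll\sigma$, we recover the classical value $\zeta_*\approx\sigma\nu$. At the other extreme, $\sigma=0$, the classical expression vanishes, whereas

$$\zeta_*=\frac e4\Big(\mathrm{Tr}\,(R_uQ)^{1/2}\Big)^2.$$

Theorem 1 also provides a test for approximate formulas. Take white independent Gaussian regressors, isotropic slow drift, and $K\ll M$. Expression (32) of [1], minimized over $\mu$, is then approximately $\sigma\nu/\sqrt K$. No filter attains this value for $K\ge2$, so that approximation cannot be used to select $K$ in this setting.

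## IV. TRACKING PERFORMANCE OF APA FOR INDEPENDENT REGRESSORS

### A. First-Order Filters

Let $W>0$ solve $WR_uW=Q$. This is the matrix gain of the slow-drift theory [5], [6]. Define

$$\zeta_1=\frac{\nu^2}2+\sqrt{\frac{\nu^4}4+\nu^2\sigma^2},\qquad \epsilon=\frac{\nu\sigma^2}{\zeta_1},$$

and consider

$$\mathbf w_i=\mathbf w_{i-1}+\frac{W\mathbf u_i^*}{\epsilon+\mathbf u_iW\mathbf u_i^*}\,e(i). \tag{16}$$

When $Q$ is proportional to $R_u$, this is (2) with $K=1$.

*Theorem 2 [Largest Gain From Data Reuse]:* Under A.1) and A.2), filter (16) satisfies

$$\mathrm{EMSE}\le\Big(1+\frac C{\sqrt r}\Big)\zeta_1,\qquad\text{and}\qquad \zeta_1\le\frac4e\,\zeta_*. \tag{17}$$

Consequently, $\mathrm{EMSE}\le(4/e+o(1))\,\mathrm{EMSE}_{\min}$ as $\ell/r\to0$. The constant is sharp for this filter.

*Proof:* In the coordinates of Section III, $W=I$. Put $x=\|\mathbf u_i\|^2$. Evaluating energies gives

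$$E\|\mathbf z_{i+1}\|^2=E\|\mathbf z_i\|^2-E\big[g(x)|\mathbf u_i\mathbf z_i|^2\big]+\sigma^2Eh(x)+\nu, \tag{18}$$

where

$$g(x)=\frac{2\epsilon+x}{(\epsilon+x)^2},\qquad h(x)=\frac{x}{(\epsilon+x)^2}.$$

By A.2), $Ex=\nu$ and $\mathrm{Var}\,x\le\beta\nu^2/r$. The vector $\mathbf z_i$ is independent of $\mathbf u_i$. Hence A.2) and the Cauchy–Schwarz inequality give

$$E\big[x|\mathbf u_i\mathbf z_i|^2\big]\le\nu'E|\mathbf u_i\mathbf z_i|^2,\qquad \nu'=\nu(1+\beta/\sqrt r).$$

The function $g$ is convex and decreasing, while $xg(x)$ is nondecreasing. Jensen's inequality with weight $|\mathbf u_i\mathbf z_i|^2$ therefore yields

$$E\big[g(x)|\mathbf u_i\mathbf z_i|^2\big]\ge(\nu/\nu')\,g(\nu)\,E|\mathbf u_i\mathbf z_i|^2.$$

For $\sigma>0$, checking $x\ge\nu$ and $x<\nu$ separately shows that

$$h(x)\le h(\nu)\big[1+|x-\nu|(\nu^{-1}+\epsilon^{-1})\big].$$

The choice of $\epsilon$ gives

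$$\sigma^2h(\nu)(\nu^{-1}+\epsilon^{-1})=1,\qquad \nu+\sigma^2h(\nu)=g(\nu)\zeta_1.$$

Hence $\nu+\sigma^2Eh(x)\le g(\nu)\zeta_1(1+\sqrt{\beta/r})$. This also holds for $\sigma=0$, when the noise term is absent. Averaging (18) over $i$ proves the first inequality in (17).

For the second inequality, substitute $\nu=2t_*y$ and $\sigma^2=t_*^2(1-y)$:

$$\zeta_1=2t_*^2y\Big(y+\sqrt{1-y+y^2}\Big)\le2t_*^2y(1+y).$$

It suffices to show that $(e^y-1+y)/y\ge e(1+y)/2$ on $(0,1]$. The two sides agree at $y=1$, and the derivative of the left side is $\int_0^1se^{sy}ds\le1<e/2$.

For sharpness, take Gaussian regressors with $R_u=I$, $Q=qI$, and $\sigma=0$. Then $E\|\mathbf z_{i+1}\|^2=(1-1/M)E\|\mathbf z_i\|^2+qM$, so the EMSE is exactly $qM^2=(4/e)\zeta_*$. $\square$

### B. Optimal Projection Order

The remaining factor $4/e$ amounts to 1.68 dB. The next result shows how much of it ordinary APA recovers. The overlap of successive matrices $U_i$ and the reuse of noise samples are treated exactly.

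*Theorem 3 [Exact Tracking Error of APA]:* Assume A.1), with i.i.d. complex Gaussian regressors, $R_u=I$, and $Q=qI$. Let $\mu=1$, $\epsilon=0$, $1\le K<M$, and $m=M-K+1$. Then (2) has

$$\mathrm{EMSE}=\sigma^2\Big[1+\frac K{m-1}+\frac{K-1}m\Big]+q\Big[Mm+\frac{K(K-1)(3M-2K+1)}6\Big(\frac1{m-1}+\frac1m\Big)\Big]. \tag{19}$$

*Proof:* Let $i\ge K$, and let $\mathcal V_i^k$ be the span of $\mathbf u_i^*,\dots,\mathbf u_{i-k+1}^*$. The update enforces $U_i\mathbf w_i=\mathbf d_i$. Therefore

$$\mathbf u_{i-j}\tilde{\mathbf w}_i=\mathbf u_{i-j}(\mathbf q_i+\dots+\mathbf q_{i-j+1})-v(i-j),\qquad 0\le j<K.$$

For $k\le K$, the projection of $\tilde{\mathbf w}_i$ on $\mathcal V_i^k$ thus has expected energy

$$H_k=\sigma^2E\,\mathrm{Tr}\,\Gamma^{-1}+q\sum_{j=1}^{k-1}E\,\mathrm{Tr}(\Gamma^{-1}\Gamma_j).$$

Here $\Gamma$ is the Gram matrix of the $k$ regressors. The matrix $\Gamma_j$ retains the block of the $j$ oldest and is zero elsewhere.

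The corresponding block of $\Gamma^{-1}$ is the inverse of a Schur complement. That complement is a $j\times j$ complex Wishart matrix with $M-k+j$ degrees of freedom, so its inverse has mean $I/(M-k)$. The block of $\Gamma$ equals the complement plus an independent matrix of mean $(k-j)I$. It follows that

$$H_k=\frac{k\sigma^2+q\sum_{j=1}^{k-1}j(M-j)}{M-k}.$$

Let $b_i$ be the expected energy of $\mathbf z_i$ in the $m$-dimensional orthogonal complement of $\mathcal V_{i-1}^{K-1}$. The new regressor selects an independent, uniformly distributed direction of this complement, and the update lies in $\mathcal V_i^K$. So $\tilde{\mathbf w}_i$ has expected energy $(1-1/m)b_i$ orthogonal to $\mathcal V_i^K$. Dropping the oldest regressor and adding the next drift gives

$$b_{i+1}=(1-1/m)b_i+H_K-H_{K-1}+qm.$$

The EMSE equals $\lim E\|\mathbf z_i\|^2=\lim b_i+H_{K-1}+q(K-1)$, which simplifies to (19). $\square$

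Put $\rho=qM^2/\sigma^2$. If $K/M\to\kappa<1$ with $\rho$ fixed, then

$$\frac{\mathrm{EMSE}}{\sigma^2}\to\frac{1+\kappa}{1-\kappa}+\frac\rho3\Big[\frac1{1-\kappa}+2(1-\kappa)^2\Big].$$

The minimizing $\kappa$ is zero for $\rho\le2$. For $\rho>2$ it is

$$\kappa=1-\Big(\frac{\rho+6}{4\rho}\Big)^{1/3},$$

which approaches $0.37$ for fast drift. Table I evaluates these formulas.

**TABLE I.** $\mathrm{EMSE}/\sigma^2$ for white independent Gaussian regressors as $M\to\infty$

| $\rho$ | Slow-drift formula | Limit (13) | NLMS (16) | APA, $\mu=1$, best $K$ |
|---|---|---|---|---|
| 0.1 | 0.316 | 0.355 | 0.370 | 1.10 |
| 1 | 1.00 | 1.42 | 1.62 | 2.00 |
| 10 | 3.16 | 8.17 | 10.9 | 9.86 |
| 100 | 10.0 | 69.6 | 101 | 81.5 |
| $\to\infty$ | $\sqrt\rho$ | $(e/4)\rho$ | $\rho$ | $2^{-1/3}\rho$ |

## V. TRACKING PERFORMANCE OF APA FOR CORRELATED REGRESSORS

We now drop A.2), return to the original coordinates, and take $Q=qI$ and $\sigma>0$.

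### A. Bounds for Arbitrary Stationary Regressors

Define the regularized error in predicting a regressor from its $k-1$ predecessors:

$$f_k(i;\epsilon)=\min_{c_0=1}\Big\{\Big\|\sum_{j=0}^{k-1}c_j\mathbf u_{i-j}\Big\|^2+\epsilon\sum_{j=0}^{k-1}|c_j|^2\Big\}.$$

This is a Schur complement. For $k=K$ it equals $1/[(\epsilon I+U_iU_i^*)^{-1}]_{11}$. These quantities bound the optimal filter from below and the affine projection filter from above.

*Theorem 4 [Prediction Bounds]:* Assume A.1), $Q=qI$, and $\sigma>0$. For every realization of the regressors and every $i\ge M$,

$$X_i\ge q\sum_{k=1}^Mf_k\Big(i;\frac{\sigma^2}{qM}\Big). \tag{20}$$

For all $K$, $N$, and $\epsilon>0$, filter (3) satisfies

$$\frac1N\sum_{i=1}^NE\frac{|e(i)|^2}{f_K(i;\epsilon)}\le qM+\frac{\sigma^2+(K-1)q\,\mathrm{Tr}R_u}{\epsilon}. \tag{21}$$

*Proof:* Given the regressors, $X_i$ is the smallest variance of $\sum_{j=0}^{i-1}c_jd(i-j)$ subject to $c_0=1$. Collecting the coefficient of each drift increment shows that this variance is

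$$\sigma^2\sum_{j<i}|c_j|^2+q\sum_{k=1}^i\Big\|\sum_{j<k}c_j\mathbf u_{i-j}\Big\|^2.$$

Discard the terms with $k>M$, and assign a fraction $1/M$ of the first sum to each remaining term. Minimizing each term separately gives (20).

For (21), let

$$\Sigma_i=I+\epsilon^{-1}\sum_{j=1}^{K-1}\mathbf u_{i-j}^*\mathbf u_{i-j},\qquad f=f_K(i;\epsilon).$$

By the matrix inversion lemma, $f=\epsilon+\mathbf u_i\Sigma_i^{-1}\mathbf u_i^*$, and (3) becomes

$$\tilde{\mathbf w}_i=\mathbf z_i-\Sigma_i^{-1}\mathbf u_i^*e(i)/f.$$

In particular, $\mathbf u_i\tilde{\mathbf w}_i=\epsilon e(i)/f-v(i)$. Expanding both squares gives the energy relation

$$\boxed{\;\|\tilde{\mathbf w}_i\|_{\Sigma_i}^2+\frac{|\mathbf u_i\tilde{\mathbf w}_i|^2}\epsilon+\frac{|e(i)|^2}f=\|\mathbf z_i\|_{\Sigma_i}^2+\frac{|v(i)|^2}\epsilon.\;} \tag{22}$$

Only the current noise sample appears, so no dependence on past noise has to be neglected.

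The first two terms sum to at least $\|\tilde{\mathbf w}_i\|^2_{\Sigma_{i+1}}$. Moreover,

$$E\|\mathbf z_i\|^2_{\Sigma_i}=E\|\tilde{\mathbf w}_{i-1}\|^2_{\Sigma_i}+qE\,\mathrm{Tr}\,\Sigma_i.$$

Summing from $\tilde{\mathbf w}_0=0$ proves (21). $\square$

### B. Tapped Delay Lines

A.3) *The regressors are $\mathbf u_i=[u(i),\dots,u(i-M+1)]$, where $u(i)$ is a stationary complex Gaussian process with continuous spectral density $S>0$. The drift variance is $q=a/M^2$. The quantities $S$, $a>0$, $\sigma>0$, and $K$ remain fixed as $M\to\infty$.*

With this scaling, the errors due to drift and to noise are both of order one. Put $\theta=2e^\gamma\approx3.562$ and

$$J=\exp\big\langle\log(\sigma^2+aS/\theta)\big\rangle.$$

Let $J_K$ be the error variance of the best linear predictor of order $K-1$ for the spectrum $\sigma^2+aS/\theta$. By the Szegő–Kolmogorov formula [14], $J_K$ decreases to $J$.

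To remove the random denominator in (21), we need a crude bound that is uniform in time. It is proved in Appendix B.

*Lemma 3 [Stability]:* Assume A.1) and A.3), and let $\epsilon$ be a fixed positive multiple of $M$. For filter (3), and for NLMS with fixed $\mu\in(0,2)$, there is a constant $c$ such that $\sup_iE\|\mathbf z_i\|^4\le M^c$ for all large $M$.

*Theorem 5 [Near-Optimality of Affine Projections]:* Under A.1) and A.3), the following hold as $M\to\infty$.

(a) The optimal filter has $\liminf\mathrm{MSE}_{\min}\ge J$.

(b) Filter (3) with $\epsilon=\theta\sigma^2M/a$ has $\limsup\mathrm{MSE}\le(1+\theta)J_K$.

(c) NLMS with any fixed $\mu\in(0,2)$ and fixed $\epsilon/M>0$ has $\liminf\mathrm{MSE}\ge\sigma^2+a\langle S\rangle$.

In particular, there is a $K_0$, depending only on $S$ and $a/\sigma^2$, such that for every fixed $K\ge K_0$ the filter in (b) satisfies

$$\boxed{\;\limsup_{M\to\infty}\frac{\mathrm{MSE}}{\mathrm{MSE}_{\min}}<4.57.\;} \tag{23}$$

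*Proof of (a):* Fix $\delta\in(0,1)$ and a trigonometric polynomial $S'$, of degree $p$, with $(1-\delta)S\le S'\le S$. Let $L=M-p+1$, where we may take $p\ge1$. Let $U$ consist of $L$ consecutive regressors.

A determinant is the product of its successive Schur complements. Hence (20), Jensen's inequality, and stationarity give

$$EX_i\ge\frac LM\exp\Big(\frac1LE\log\det(\sigma^2I+qM\,UU^*)\Big). \tag{24}$$

The matrix $U$ involves $2M-p$ consecutive input samples. On such an interval, the covariance associated with $S'$ agrees with that of a $2M$-periodic Gaussian process. The harmonics of that process are independent, with variances $S'(\pi l/M)/(2M)$.

Separating the even harmonics, we can represent the input on this interval as $u'+u''$. Here

$$u'(n)=\sum_{l=0}^{M-1}\xi_le^{\mathrm j\omega_ln},\qquad \omega_l=\frac{2\pi l}M,\qquad E|\xi_l|^2=\frac{S'(\omega_l)}{2M}.$$

The independent circular Gaussian process $u''$ contains the odd harmonics and a component with spectrum $S-S'$.

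Replace the input by $u'+zu''$, with $z\in\mathbb C$. By the Cauchy–Binet formula, the determinant in (24) is a sum of squared moduli of polynomials in $z$. Its logarithm is therefore subharmonic, and its average over $|z|=1$ is at least its value at $z=0$. Since $zu''$ and $u''$ have the same law for $|z|=1$, deleting $u''$ cannot increase the expectation in (24).

For the input $u'$, orthogonality of the harmonics gives

$$\sigma^2I+qM\,UU^*=VDV^*,\qquad D=\mathrm{diag}\{\sigma^2+aS'(\omega_l)\chi_l/2\}.$$

Here $V$ consists of $L$ rows of the unitary Fourier matrix of size $M$, and the $\chi_l$ are exponential variables of mean one. Concavity of the logarithm, applied to each eigenvalue of $VDV^*$, gives

$$\log\det(VDV^*)\ge\mathrm{Tr}[V(\log D)V^*]=\frac LM\sum_l\log D_{ll}.$$

Each $\log D_{ll}$ is convex in $\log\chi_l$, and $E\log\chi_l=-\gamma$. Therefore

$$E\log D_{ll}\ge\log\big(\sigma^2+aS'(\omega_l)/\theta\big).$$

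Insert these bounds in (24), let $M\to\infty$, and then let $\delta\to0$.

*Proof of (b):* The entries of $U_iU_i^*/M$ are Gaussian quadratic forms, and $S$ is bounded. By the Hanson–Wright inequality [15], a fixed deviation of any entry from its mean has probability exponentially small in $M$. Hence, for fixed $\delta>0$,

$$f_K(i;\epsilon)\le(1+\delta)\,\theta MJ_K/a$$

outside an event of exponentially small probability. By Lemma 3 and Hölder's inequality, that event contributes $o(1)$ to $E|e(i)|^2$, uniformly in $i$.

The right side of (21) is $(a/M)(1+1/\theta+o(1))$. Multiplying the two bounds and letting $\delta\to0$ proves (b).

*Proof of (c):* The noiseless part of an NLMS step changes only the component of $\mathbf z_i$ along $\mathbf u_i^*$. It therefore removes at most $|\mathbf u_i\mathbf z_i|^2/\|\mathbf u_i\|^2$ from the energy. Hence

$$E\|\mathbf z_{i+1}\|^2\ge E\|\mathbf z_i\|^2-E\frac{|\mathbf u_i\mathbf z_i|^2}{\|\mathbf u_i\|^2}+\frac aM.$$

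By Lemma 3, the expected energy is bounded in $i$. The long-run average of the subtracted term is thus at least $a/M$.

The event $\|\mathbf u_i\|^2<(1-\delta)M\langle S\rangle$ has exponentially small probability. By Lemma 3, it contributes $o(1/M)$ to that term. It follows that $\mathrm{EMSE}\ge(1-\delta)a\langle S\rangle-o(1)$, which proves (c).

Finally, (23) follows from (a), (b), $J_K\to J$, and $1+\theta<4.57$. $\square$

The error of NLMS is thus bounded below by an arithmetic mean over frequency. The errors of the optimal filter and of (3), for large enough $K$, are governed by a geometric mean. For example, take a first-order autoregressive input with pole $\alpha$. As $\sigma\to0$, parts (b) and (c) show that the limiting ratio of the NLMS error to the minimum is at least $0.78/(1-|\alpha|^2)$. This ratio is unbounded as the pole approaches the unit circle.

## VI. CONCLUSIONS

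For independent regressors satisfying A.2) and having large effective dimension, the least error in tracking a random walk depends only on the noise level and on $\mathrm{Tr}\,(R_uQ)^{1/2}$. It is given by (13) at every drift rate. In that setting, reusing data can improve on a properly weighted NLMS filter by at most a factor $4/e$. On long complex Gaussian delay lines with isotropic drift, the possible gain over NLMS is unbounded, and an affine projection filter of fixed order obtains it up to a universal factor.

The delay-line result is less precise than the result for independent regressors. It concerns the MSE rather than the EMSE, so it is informative mainly when drift dominates noise. We have not determined the exact limit in that case, and we do not claim that 4.57 is the best constant.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* The map $P_i\mapsto P_{i+1}$ is monotone, and its values are at least $P_1=\Lambda$. Starting the recursion further and further in the past therefore gives an increasing sequence of matrices whose $i$th term has the law of $P_i$. In particular,

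$$\tau_i=E\,\mathrm{Tr}(\Lambda P_i),\qquad m_i=E\,\mathrm{Tr}(\Lambda P_i^2),\qquad E\,\mathrm{Tr}P_i^2$$

are nondecreasing. They are finite because $P_i\le i\Lambda$. Also, $\tau_{i+1}\le\tau_i+\mathrm{Tr}\Lambda^2\le2\tau_i$.

Put $\mathbf k=P_i\mathbf u_i^*/\sqrt{X_i}$. Since $\mathbf k\mathbf k^*\le P_i$, we have $\|\mathbf k\|^4\le\mathbf k^*P_i\mathbf k$. Expanding squares in (4) gives

$$\mathrm{Tr}P_{i+1}^2\le\mathrm{Tr}P_i^2-\mathbf k^*P_i\mathbf k+2\,\mathrm{Tr}(\Lambda P_{i+1}).$$

Hence $E[\mathbf u_iP_i^3\mathbf u_i^*/X_i]\le4\tau_i$.

By Cauchy–Schwarz, A.2), and the inequality $[\mathrm{Tr}(\Lambda P_i)]^2\le\nu\,\mathrm{Tr}(\Lambda P_i^2)$,

$$m_i^2\le E\Big[\frac{\mathbf u_iP_i^3\mathbf u_i^*}{X_i}\Big]\,E\big[X_i\,\mathbf u_iP_i\mathbf u_i^*\big]\le4\tau_i\big(\sigma^2\tau_i+(1+\beta)\nu m_i\big).$$

Thus $m_i\le(2\sigma+4(1+\beta)\nu)\tau_i\le Ct_*\tau_i$. Since $\tau_i^2\le\nu m_i$, we also get $\tau_i\le C\nu t_*$.

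By monotone convergence, the increasing sequence has a finite limit $P$ satisfying (10). Its law is invariant by continuity of (4). Finally, $EX_i=\sigma^2+\tau_i\to\sigma^2+\tau$. $\square$

*Proof of Lemma 2:* The left inequality is Jensen's. For the right one, we first show that

$$\mathrm{Var}\,F_t\le t\lambda\bar F_t. \tag{25}$$

Let $F=\mathrm{Tr}[\Lambda A_t(P_{n+1})]$, a function of $\mathbf u_1,\dots,\mathbf u_n$. Let $F^{(j)}$ be its value when observation $j$ is omitted. The omission increases $P_{n+1}$ by a positive semidefinite matrix of rank at most one. The same is then true of $A_t(P_{n+1})$, whose increase has norm at most $t$. Therefore

$$0\le F^{(j)}-F\le t\lambda.$$

Omitting an observation also merges two consecutive drift steps. To use this, consider $n-1$ independent regressors and drift covariances $c_1\Lambda,\dots,c_n\Lambda$. Let $G(\mathbf c)$ be the resulting value of $\mathrm{Tr}[\Lambda A_t(P_n)]$. With $\mathbf 1$ the all-ones vector and $\mathbf e_j$ the $j$th unit vector,

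$$EF^{(j)}=EG(\mathbf 1+\mathbf e_j),\qquad EG(\mathbf 1)\le EF.$$

The error covariance of any fixed linear estimator is affine in $\mathbf c$. Its minimum $P_n$ is therefore concave in $\mathbf c$, and so is $G\ge0$. If $(g_j)$ is a supergradient of $G$ at $\mathbf 1$, then

$$\sum_j\big[G(\mathbf 1+\mathbf e_j)-G(\mathbf 1)\big]\le\sum_jg_j\le G(\mathbf 1)-G(\mathbf 0)\le G(\mathbf 1).$$

Hence $\sum_jE[F^{(j)}-F]\le EF$.

The Efron–Stein inequality [13, Th. 3.1] states that $\mathrm{Var}\,F\le\sum_jE(F^{(j)}-F)^2$ whenever $F^{(j)}$ does not depend on the $j$th independent variable. It gives $\mathrm{Var}\,F\le t\lambda\,EF$. Since $0\le F\le t\nu$, letting $n\to\infty$ proves (25).

We also need an elementary bound. If $EZ=1$ and $Z\ge z_0>0$, then

$$-E\log Z=E[Z-1-\log Z]\le\big(1+\log(1/z_0)\big)\mathrm{Var}\,Z. \tag{26}$$

Indeed, $(z-1-\log z)/(z-1)^2$ is at most $1/2$ for $z>1$. For $z<1$, its power series in $1-z$ shows that it is at most $1/2+\log(1/z)$.

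*General regressors.* We have $\mathrm{Tr}[(A_t(P)\Lambda)^2]\le t\lambda F_t$. So A.2) and (25) give $\mathrm{Var}\,Y_t\le(1+\beta)t\lambda\bar F_t$. Moreover, $Y_t/EY_t\ge\sigma^2/(\sigma^2+\tau)$. Now (26) and (10) prove (12).

*Gaussian regressors.* Given $P$, we can write $Y_t=\sigma^2+F_tZ$ with $Z=\sum_jp_j\chi_j$. Here $p_j\ge0$ and $\sum_jp_j=1$. The $\chi_j$ are independent gamma variables of mean one and shape $b$, where $b=1$ for complex data and $b=1/2$ for real data. Also,

$$\bar p\triangleq\sum_jp_j^2\le\min(1,t\lambda/F_t).$$

Convexity of $x\mapsto x^{-1}\log(1+sx/b)$ gives

$$Ee^{-sZ}=\prod_j(1+sp_j/b)^{-b}\le(1+s\bar p/b)^{-b/\bar p}.$$

The right side is the Laplace transform of a gamma variable of mean one and shape $b/\bar p$. The identity $\log z=\int_0^\infty(e^{-s}-e^{-sz})\,ds/s$ then gives

$$E\log Z\ge\psi(b/\bar p)-\log(b/\bar p)\ge-2\bar p,$$

where $\psi$ is the digamma function. By concavity of the logarithm,

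$$E[\log Y_t\mid P]\ge\log(\sigma^2+F_t)-2\min\Big(1,\frac{t\lambda}{\sigma^2+F_t}\Big).$$

Split according to whether $\sigma^2+F_t$ is below half its mean. Chebyshev's inequality and (25) show that the minimum has expectation at most $6t\lambda/(\sigma^2+\bar F_t)$.

It remains to treat $E\log(\sigma^2+F_t)$. Since $P\ge\Lambda$, we have $F_t\ge t\lambda^2/(t+\lambda)$. If $t\le\lambda$, this gives $F_t\ge\bar F_t/(2r)$. If $t>\lambda$, it gives $F_t\ge\nu^2/(2r^2)$, while $\bar F_t\le\tau\le C(\nu^2+\sigma^2)$. In both cases,

$$\frac{\sigma^2+F_t}{\sigma^2+\bar F_t}\ge\frac1{Cr^2}.$$

Applying (26) and (25) to this ratio proves (12) with $\ell=\log(2r)$. $\square$

## APPENDIX B
## PROOF OF LEMMA 3

Write $\mathrm{poly}(M)$ for a quantity bounded by a fixed power of $M$, and let $f_i=f_K(i;\epsilon)$. Both filters have the form

$$\mathbf z_{i+1}=\mathbf z_i-\mu\Sigma_i^{-1}\mathbf u_i^*e(i)/f_i+\mathbf q_{i+1},$$

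with $\mu=1$ for (3) and $\Sigma_i=I$ for NLMS.

First set the noise and the drift to zero. By (22), or directly for NLMS, the energy $\|\mathbf z_i\|^2_{\Sigma_i}$ decreases in step $i$ by at least $\mu(2-\mu)|\mathbf u_i\mathbf z_i|^2/f_i$. The vector $\mathbf z_i$ moves by at most $2|\mathbf u_i\mathbf z_i|/\sqrt{f_i}$.

Take $M\ge K$, and divide time into blocks of length $B=M(M+2)$. In the block that follows time $n_0$, put $i_j=n_0+(j+1)M$ for $1\le j\le M$. Let $H$ be the square matrix with rows $\mathbf u_{i_j}$. Its entries are distinct input samples from the block. Call the block *good* if its total input energy is at most $M^3$ and the smallest singular value of $H$ is at least $M^{-2}$.

In a good block, $\|\mathbf u_i\|$, $f_i$, and $\|\Sigma_i\|$ are $\mathrm{poly}(M)$ for $i_1\le i\le i_M$. Let $\Delta$ be the energy lost during these steps. Then $\|\mathbf z_i-\mathbf z_{i_1}\|^2$ and $|\mathbf u_i\mathbf z_i|^2$ are at most $\mathrm{poly}(M)\Delta$. Hence so is $\|H\mathbf z_{i_1}\|^2$, and therefore so is $\|\mathbf z_{i_1}\|^2_{\Sigma_{i_1}}$. Each good block thus multiplies the energy by at most $1-M^{-c_1}$, for a constant $c_1$.

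We next show that, for large $M$, at least half of any $k$ consecutive blocks are good, except with probability $2e^{-k}$.

- The total input energy $\mathcal I$ in these blocks satisfies $E\exp(\mathcal I/(2\max S))\le2^{kB}$. By Markov's inequality, more than $k/4$ blocks violate the energy condition with probability at most $e^{-k}$.
- Write the input as white noise of variance $\min S$ plus an independent process, and condition on the latter. The matrices $H$ are then independent and have independent Gaussian entries. A singular value below $M^{-2}$ forces some row to lie within $M^{-3/2}$ of the span of the others. This has probability at most $M^{-2}/\min S$. Hence more than $k/4$ blocks violate the second condition with probability at most $2^k(M^{-2}/\min S)^{k/4}\le e^{-k}$.

Now consider the transition matrix over an interval containing $k$ complete blocks, measured between the corresponding weighted norms. Its norm never exceeds one, and the $L^8$ norm of this random quantity is at most

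$$(1-M^{-c_1})^{k/4}+(2e^{-k})^{1/8}.$$

These bounds sum to $\mathrm{poly}(M)$ over all interval lengths.

Finally, restore the noise and the drift. Then $\mathbf z_i$ is a sum of transition matrices applied to $\mathbf q_1$ and to the vectors $\mathbf q_{j+1}-\mu\Sigma_j^{-1}\mathbf u_j^*v(j)/f_j$. The weighted norms of these vectors are $\mathrm{poly}(M)$ in $L^8$. The Minkowski and Hölder inequalities, together with $\Sigma_i\ge I$, give $\sup_iE\|\mathbf z_i\|^4\le\mathrm{poly}(M)$. $\square$
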